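\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Size-Independent Approximate Control of Symmetric Spin Networks near the Fully Polarized States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ spin $\frac12$ particles with equal Ising couplings and a common control field is controllable on its permutation invariant states. We ask whether one control can serve every $n$ at once, the coupling constant being known and independent of $n$. We work on the span of the symmetric states with at most $K$ spins flipped from $|0\cdots0\rangle$ or $|1\cdots1\rangle$, with $K$ fixed. For $K\ge1$ this includes the GHZ and W states. We prove that every sequence of unitaries on these subspaces which converges as $n\to\infty$ is realized by a single control of finite duration, up to phases and with an arbitrarily small error uniform in $n$. The control consists of at most eight hard pulses and a field which is in $L^p$ for every $p<2$. If only the sizes $n\le N$ matter, the unitaries can be arbitrary, the duration does not depend on $N$, and the field has energy $O(\log N)$. The W states need no hard pulses. Without hard pulses, the least energy which prepares them from $|0\cdots0\rangle$ for all $n\le N$, to a fixed small error and in a sufficiently long time $T$, has exact order $(\log N)/T$.
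\end{abstract}

\section{Introduction}

A family of quantum systems is called {\it ensemble controllable} if one control, applied to all of them, brings each close to its own target. In the usual setting the systems have the same dimension and differ in a frequency or a field amplitude \cite{LK,BCR,LBS}. In this paper they differ in the number of particles, which in a large atomic sample is seldom known exactly.

The systems are the symmetric networks of Albertini and D'Alessandro \cite{AD}: $n$ spins, the same Ising interaction between any two, and one electromagnetic field acting on all. The permutation invariant states have the orthonormal basis $\phi_0,\dots,\phi_n$, where $\phi_m$ is the normalized sum of the computational basis vectors with $m$ ones. The two main examples in \cite{AD} are
\[
GHZ_n=\tfrac1{\sqrt2}(\phi_0+\phi_n),\qquad W_n=\phi_1 .
\]
That paper gives one control algorithm for $n=2$ and a different one for $n=3$. Our question is: {\it must the control depend on $n$?} For example, is there one field which turns $|0\cdots0\rangle$ into a good approximation of $W_n$ for every $n$?

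For a given $n$ much is known. The dynamical Lie algebra was determined in \cite{KLC}, which corrects the description of its center in \cite{AD}. Protocols for symmetric states are given in \cite{Chen,Gutman,Bond}, and a compilation based on selective pulses in \cite{LTC}. The spin sectors of the network of size $N$ carry the dynamics of the sizes $N,N-2,\dots$, so \cite{KLC} also implies that these finitely many sizes can be controlled together. This argument gives no bound on the cost and does not pass to the limit $N\to\infty$.

Less is known for infinitely many sizes. The M{\o}lmer--S{\o}rensen gate produces a state of GHZ type once the parity of $n$ is known \cite{MS,LW}. For W states, it is observed in \cite{UFVB} that the direct transition $\phi_0\to\phi_1$ requires the exact value of $n$. That paper proposes instead a level crossing whose position does not depend on $n$, but the corresponding transition has order $n-1$ and may need a much stronger field. Under Rydberg blockade a single excitation can be created for an unknown number of atoms \cite{Bet}, but in that model the transition frequency does not depend on the size.

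In our model the transition $\phi_0\to\phi_1$ has angular frequency $2(n-1)$ and strength $\sqrt n$. This suggests a field containing all these frequencies, with amplitudes $n^{-1/2}$, so that its energy diverges like the harmonic series. There are two difficulties. The frequency which creates $W_n$ also drives $W_{n+2}$ to $\phi_2$. Moreover, the field acts on $\phi_0$ with a strength of order $\sqrt n$, while the frequencies to be resolved are at distance of order one. The usual error bounds for the rotating wave approximation are therefore not uniform in $n$.

\medskip
\noindent{\bf Our results are as follows.} Throughout, the coupling constant equals $1$ for all $n$, and an overall phase depending on $n$ is disregarded.

\begin{enumerate}
\item Fix $K$, and consider unitaries $G_n$ on the span of the $\phi_m$ with $\min(m,n-m)\le K$. If the matrices $G_n$ converge, one control approximates all of them uniformly. It uses at most eight hard pulses and a field which is in $L^p$ for all $p<2$ (Theorem \ref{T1}).

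\item For the sizes $n\le N$ the $G_n$ can be arbitrary. For fixed $K$ and fixed error, the duration is independent of $N$ and the field has energy $O(\log N)$ (Theorem \ref{T2}).

\item Starting from $\phi_0$ and without hard pulses, no field in $L^2$ approximates all the W states well, and no field in $L^1$ approximates all the GHZ states well. A fixed sequence of hard pulses and free evolutions, the type of control used in \cite{AD}, gives $W_n$ exactly for only finitely many $n$ (Theorem \ref{T3}).

\item We give an explicit field which approximately prepares all the W states without hard pulses. Its truncations have optimal energy up to an absolute constant. For the sizes $n\le N$, a fixed small error and a long enough time $T$, this energy has order $(\log N)/T$ (Theorem \ref{T4}).
\end{enumerate}

\subsection{Definitions and elementary properties}

Let $n\ge1$. The Hamiltonian is $H_{zz}+u_xH_x+u_yH_y$, where $H_{zz}=\sum_{i<j}\sigma_z^{(i)}\sigma_z^{(j)}$ and $H_{x,y}=\sum_i\sigma_{x,y}^{(i)}$. We collect the two real controls in a complex function $u$, with $|u|^2=u_x^2+u_y^2$, and write
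\begin{equation}\label{ham}
H(t)=H_{zz}+u(t)S_++\bar u(t)S_-,\qquad S_+=S_-^\dagger=\sum_i|1\rangle\langle0|^{(i)} .
\end{equation}
Operators are restricted to the span of $\phi_0,\dots,\phi_n$. If $M$ counts the ones, then
\begin{equation}\label{basic}
\begin{gathered}
H_{zz}=\tbinom n2-2M(n-M),\qquad [S_+,S_-]=2M-n,\\
S_+\phi_m=\sqrt{(m+1)(n-m)}\,\phi_{m+1}.
\end{gathered}
\end{equation}
In particular $\|S_\pm\|\le n$. The flip $F=\sigma_x^{\otimes n}$ maps $\phi_m$ to $\phi_{n-m}$, commutes with $H_{zz}$, and satisfies $FS_\pm F=S_\mp$.

A {\it field} is a function $u\in L^1[0,T]$. Its {\it energy} is $\int|u|^2$, and $U_n(u)$ is the evolution which it produces at time $T$. A {\it hard pulse} is an instantaneous rotation $R^{\otimes n}$ with $R\in SU(2)$. A {\it control} is a finite succession of fields and hard pulses, none of which depends on $n$. We denote its evolution by $U_n$. Its field is the concatenation of its fields, so hard pulses are not counted in the energy. A field has {\it square root singularities} if it is continuous outside a finite set $\Sigma$ and $|u(t)|\le C\,\mathrm{dist}(t,\Sigma)^{-1/2}$. Such a field is in $L^p$ for all $p<2$.

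Let $P_K$ be the projection onto the span of the $\phi_m$ with $m\le K$, and let
\[
\E_n^K=\mathrm{span}\{\phi_m:\ \min(m,n-m)\le K\}.
\]
For $n\le2K+1$ this is the whole symmetric subspace. For $n\ge2K+2$ we use the basis $\phi_0,\dots,\phi_K,\phi_n,\dots,\phi_{n-K}$ to identify the unitaries of $\E_n^K$ with $U(2K+2)$. A family $(G_n)$ of unitaries of these spaces is {\it block diagonal} if $G_n\in U(K+1)\times U(K+1)$ whenever $n\ge 2K+2$. Errors are measured by
\[
d(\psi,\chi)=\min_\theta\|\psi-e^{i\theta}\chi\|,\qquad
d_K(U,G)=\min_\theta\big\|(U-e^{i\theta}G)|_{\E_n^K}\big\| .
\]
If $U,U'$ are evolutions and $G,G'$ are unitaries of $\E_n^K$, then
\begin{equation}\label{add}
d_K(U'U,G'G)\le d_K(U',G')+d_K(U,G).
\end{equation}

A {\it link} is a pair $(\phi_m,\phi_{m+1})$ in the network of some size $n$. Its {\it frequency} is $k=n-2m-1$ and its {\it depth} is $l=\min(m,n-1-m)$. Along the link, $H_{zz}$ changes by $-2k$. Each pair $(k,l)$ with $k\in\Z$ and $l\ge0$ belongs to exactly one link, which lies in the network of size
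\begin{equation}\label{size}
n=|k|+2l+1 .
\end{equation}
Adjacent links have frequencies which differ by $2$. A link has an end in $\E_n^K$ if and only if $l\le K$. Since $(m+1)(n-m)=(l+1)(|k|+l+1)$, we have
\begin{equation}\label{lambda}
\frac{\langle\phi_{m+1}|S_+|\phi_m\rangle}{\sqrt{|k|+1}}=\lambda_l\Big(\frac1{|k|+1}\Big),\qquad \lambda_l(x):=\sqrt{(l+1)(1+lx)} .
\end{equation}
In the estimates below, $C$ is an absolute constant and $C_K$ depends only on $K$. Their values may change from line to line.

\section{Controllability}

\begin{theorem}[All sizes]\label{T1}
Let $K\ge0$ and $\epsilon>0$. For $n\ge1$ let $G_n$ be a unitary of $\E_n^K$, and assume that the matrices $G_n$ converge as $n\to\infty$. Then there is a control, with at most eight hard pulses and a field with square root singularities, such that
\[
d_K(U_n,G_n)\le\epsilon\qquad\text{for all }n\ge1 .
\]
If the family is block diagonal, no hard pulses are needed.
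\end{theorem}

\begin{theorem}[Sizes up to $N$]\label{T2}
For $K\ge0$ and $\epsilon>0$ there are constants $T(K,\epsilon)$ and $C(K,\epsilon)$ with the following property. Let $N\ge2$, and for $n\le N$ let $G_n$ be an arbitrary unitary of $\E_n^K$. Then there is a control with $d_K(U_n,G_n)\le\epsilon$ for all $n\le N$. It has duration at most $T(K,\epsilon)$, at most eight hard pulses, and a continuous field of energy at most $C(K,\epsilon)\log N$. If the family is block diagonal, no hard pulses are needed.
\end{theorem}

\begin{corollary}
Let $\psi_n,\chi_n\in\E_n^K$ be unit vectors whose coordinates converge as $n\to\infty$. For every $\epsilon>0$, a control as in Theorem \ref{T1} satisfies $d(U_n\psi_n,\chi_n)\le\epsilon$ for all $n$. In particular this applies to any two of the families $\phi_0$, $GHZ_n$ and $W_n$.
\end{corollary}

\begin{proof}
For large $n$ let $G_n$ be a fixed unitary matrix which maps $\lim\psi_n$ to $\lim\chi_n$, so that $d(G_n\psi_n,\chi_n)\le\epsilon/2$. For the other $n$ choose $G_n$ with $G_n\psi_n=\chi_n$. Apply Theorem \ref{T1} with $\epsilon/2$.
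\end{proof}

\subsection{A rotating wave approximation uniform in $n$}

For $u\in L^1[0,2\pi]$ put $\hat u(k)=\int_0^{2\pi}u(t)e^{-2ikt}dt$. The first order effect of $u$ is
\begin{align}
X_n(u)&=\int_0^{2\pi}e^{itH_{zz}}(uS_++\bar uS_-)e^{-itH_{zz}}dt\nonumber\\
&=\sum_m\sqrt{(m+1)(n-m)}\;\hat u(n-2m-1)\,|\phi_{m+1}\rangle\langle\phi_m|+\text{adjoint}.\label{X}
\end{align}
We measure the size of $u$ through its oscillating primitive:
\[
w_n(t)=\int_0^tu(s)e^{-2ins}ds,\qquad \delta_n(u)=\sqrt n\,\big(|w_n(2\pi)|+\|w_n\|_{L^6}\big).
\]

\begin{lemma}\label{first}
There are real functionals $\theta_n$ on $L^2[0,2\pi]$, with $\theta_n(su)=s^2\theta_n(u)$ for real $s$, such that the following holds. If $\delta:=\delta_n(u)\le1$, then $\|X_n(u)P_K\|\le C_K\delta$ and
\[
\big\|\big(U_n(u)-e^{i\theta_n(u)}(\one-iX_n(u))\big)P_K\big\|\le C_K\,\delta\,\Big(\delta+\frac{\|u\|_{L^2}}{\sqrt n}\Big).
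\]
\end{lemma}

The proof is in Appendix A. We apply the lemma to the following fields. For a complex sequence $c=(c_k)_{k\in\Z}$ with $|c_k|\le\pi$, let
\begin{equation}\label{comb}
u_c(t)=\rho(t)\sum_{k\in\Z}\frac{c_k}{\sqrt{|k|+1}}\,e^{2ikt},\qquad \rho(t)=\frac{1-\cos t}{2\pi},\qquad 0\le t\le2\pi .
\end{equation}
Call $c$ {\it regular} if $\sum_k|c_{k+q}-c_k|<\infty$ for some integer $q\ge1$. Finitely supported sequences are regular. Write $c^{[J]}$ for the truncation of $c$ to $|k|<2^J$.

\begin{lemma}\label{fourier}
Let $|c_k|\le\pi$ for all $k$.
\begin{enumerate}
\item[(i)] If $c$ is regular, then $u_{c^{[J]}}\to u_c$ in $L^1$, and $u_c$ has square root singularities.
\item[(ii)] If $c$ has finite support, then $\delta_n(u_c)\le C$ for all $n$.
\item[(iii)] If $c$ has finite support, $0<\eta\le1$ and $J\ge1$, then
\[
\|U_n(\eta u_c)-U_n(\eta u_{c^{[J]}})\|\le C\eta\,n^3\,2^{-J/3}.
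\]
\end{enumerate}
\end{lemma}

This is proved in Appendix B. The integral $\int_0^{2\pi}\rho(t)e^{2ijt}dt$ is $1$ for $j=0$ and $0$ for every other integer $j$. Hence, by (\ref{lambda}) and (\ref{X}), the matrix
\[
Y_n(c):=X_n(u_c)
\]
has the entry $\lambda_l\big(\frac1{|k|+1}\big)c_k$ on the link $(k,l)$. Call $c$ {\it separated} if $c_kc_{k+2}=0$ for all $k$. In that case the links with a nonzero entry are pairwise disjoint, and $e^{-iY_n(c)}$ acts on each of them as
\begin{equation}\label{rot}
r\Big(\lambda_l\big(\tfrac1{|k|+1}\big)c_k\Big),\qquad r(z):=\exp\big(-iz|1\rangle\langle0|-i\bar z|0\rangle\langle1|\big).
\end{equation}
It fixes the other basis vectors.

For an integer $\Lambda\ge2$, let $v_{c,\Lambda}$ be the field of duration $6\pi\Lambda$ which repeats $\Lambda$ times the three consecutive pieces
\begin{equation}\label{triple}
\frac{u_c}\Lambda,\qquad \frac{\bar u_c}{\sqrt2\,\Lambda},\qquad -\frac{\bar u_c}{\sqrt2\,\Lambda}.
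\end{equation}
The last two pieces cancel to first order. Their purpose is to give the states near $\phi_0$ and those near $\phi_n$ the same second order phase.

\begin{proposition}\label{rwa}
Let $c$ be regular and separated, with $|c_k|\le\pi$. Then, for all $n\ge1$,
\begin{equation}\label{rwab}
d_K\big(U_n(v_{c,\Lambda}),e^{-iY_n(c)}\big)\le C_K\frac{\sqrt{\log\Lambda}}\Lambda .
\end{equation}
If $N\ge2$ and $c_k=0$ for $|k|\ge N$, then $v_{c,\Lambda}$ is continuous and its energy is at most $C(\log N)/\Lambda$.
\end{proposition}

\begin{proof}
The last claim follows from Parseval's identity and $\rho(0)=\rho(2\pi)=0$.

For (\ref{rwab}), fix $n$ and put $\eta=1/\Lambda$. We may assume that $\Lambda$ exceeds an absolute constant. Since $U_n$ is continuous on $L^1$, Lemma \ref{fourier}(i) allows us to assume that $c$ has finite support. Each piece in (\ref{triple}) has the form $\eta u_{c'}$, with $c'=c$ or $c'_k=\pm\bar c_{-k}/\sqrt2$.

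Let $J$ be the least integer with $2^J\ge n^9\Lambda^3$. Replacing $c$ by $c^{[J]}$ does not change $Y_n(c)$. By Lemma \ref{fourier}(iii) it changes the evolution of each piece by at most $C\eta^2$, and the whole evolution by at most $C\eta$. After this replacement
\[
\|u_c\|_{L^2}^2\le CJ\le Cn\log\Lambda .
\]
By Lemma \ref{fourier}(ii), Lemma \ref{first} applies to each piece and to its complex conjugate, with $\delta\le C\eta$ and an error at most $C_K\eta^2\sqrt{\log\Lambda}$.

Let $V$ be the evolution of one group (\ref{triple}). Each $X_n$ maps the range of $P_j$ into that of $P_{j+1}$. We may therefore multiply the three expansions, using Lemma \ref{first} with $K+2$ in place of $K$. We obtain
\begin{equation}\label{step}
\big\|\big(V-e^{i\vartheta}(\one-i\eta Y_n(c))\big)P_K\big\|\le C_K\eta^2\sqrt{\log\Lambda},
\end{equation}
where $\vartheta=\eta^2(\theta_n(u_c)+\theta_n(\bar u_c))$. Conjugation by $F$ replaces every field by its complex conjugate, both in $U_n$ and in $X_n$, and $\vartheta$ is symmetric in $u_c$ and $\bar u_c$. Thus (\ref{step}) also holds with $FP_KF$ in place of $P_K$, with the same $\vartheta$. It therefore holds on $\E_n^K$ and, $K$ being arbitrary, on $\E_n^{K+1}$.

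Let $\E'$ be spanned by $\E_n^K$ and the ends of the links $(k,l)$ of this network with $l\le K$ and $c_k\ne0$. Then $\E'\subseteq\E_n^{K+1}$. Since $c$ is separated, $\E'$ is invariant under $Y_n(c)$, whose norm on $\E'$ is at most $C_K$. Hence $V$ differs from $V_0=e^{i\vartheta}e^{-i\eta Y_n(c)}$ by at most $C_K\eta^2\sqrt{\log\Lambda}$ on $\E'$. The identity
\[
V^\Lambda-V_0^\Lambda=\sum_{j=0}^{\Lambda-1}V^{\Lambda-1-j}(V-V_0)V_0^j
\]
now gives (\ref{rwab}).
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

A frequency $k$ drives $K+1$ links of depth at most $K$, which lie in networks of different sizes. We distinguish them by their strengths, using the polynomial argument of Li and Khaneja \cite{LK}. A {\it word} is a finite sequence $z=(z_1,\dots,z_p)$ of complex numbers with $|z_j|\le1$.

\begin{lemma}\label{words}
For $K\ge0$ and $\epsilon>0$ there is a length $p$ with the following property. For every $x\in[0,1]$ and $(g_0,\dots,g_K)\in SU(2)^{K+1}$, some word of length $p$ satisfies
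\begin{equation}\label{word}
\big\|r(\lambda_l(x)z_p)\cdots r(\lambda_l(x)z_1)-g_l\big\|<\epsilon,\qquad l=0,\dots,K .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$. The numbers $\lambda_l=\lambda_l(x)$ are positive and distinct. Let $a=(i\lambda_l\sigma_x)_l$ and $b=(i\lambda_l\sigma_y)_l$ in $su(2)^{K+1}$. Then
\[
\mathrm{ad}_b^{2j}a=(-4)^j\big(i\lambda_l^{2j+1}\sigma_x\big)_l ,
\]
and similarly with the roles of $a$ and $b$ exchanged. By the Vandermonde determinant, $a$ and $b$ generate $su(2)^{K+1}$. Their one-parameter groups therefore generate $SU(2)^{K+1}$ \cite{JS}. After subdividing the factors, every $g$ is given exactly by some word. This word satisfies (\ref{word}) in a neighborhood of $(x,g)$. Finitely many such neighborhoods cover the compact set $[0,1]\times SU(2)^{K+1}$, and we pad the corresponding words with zeros.
\end{proof}

We prove the two theorems together. In Theorem \ref{T1} we replace $G_n$ by its limit for large $n$, at the price of an arbitrarily small error. We then treat, more generally, families whose matrices are eventually periodic in $n$. In Theorem \ref{T2} we put $G_n=\one$ for $n>N$. By (\ref{add}), it is enough to write $(G_n)$ as a product of families for which the theorems hold, with a number of factors which depends only on $K$.

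\medskip
\noindent{\bf Step 1: one link in each network.} Fix a class $\kappa$ modulo $4$. Suppose that each $G_n$ is the identity, or acts by an element of $SU(2)$ on one link of depth at most $K$ and frequency in $\kappa$ and fixes the other basis vectors. If the link has only one end in $\E_n^K$, we require the element to be diagonal, so that $\E_n^K$ is preserved.

For $k\in\kappa$, let $g(k)\in SU(2)^{K+1}$ list the elements assigned to the links $(k,0),\dots,(k,K)$, with the identity where none is assigned. Choose a word $z(k)$ satisfying (\ref{word}) for $g(k)$ and $x=1/(|k|+1)$. Define the separated sequences $c^1,\dots,c^p$ by
\[
c^j_k=z_j(k)\quad(k\in\kappa),\qquad c^j_k=0\quad(k\notin\kappa).
\]
The links with frequency in $\kappa$ are pairwise disjoint. By (\ref{rot}), the product $e^{-iY_n(c^p)}\cdots e^{-iY_n(c^1)}$ is within $\epsilon$ of $G_n$ on $\E_n^K$, and its partial products map $\E_n^K$ into $\E_n^{K+1}$.

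The sequences can be taken regular. For Theorem \ref{T2} we set $c^j_k=0$ for $|k|\ge N$, which does not change $Y_n(c^j)$ for $n\le N$. For Theorem \ref{T1} we assume that the depth of the link, the sign of its frequency and the element of $SU(2)$ are eventually periodic in $n$. By (\ref{size}), $g(k)$ is then eventually periodic as $k\to+\infty$ and as $k\to-\infty$. For each of its finitely many values choose a word at $x=0$. By continuity these words satisfy (\ref{word}) for all large $|k|$, and using them there makes each $c^j$ regular.

Now apply the fields $v_{c^1,\Lambda},\dots,v_{c^p,\Lambda}$ in succession. By Proposition \ref{rwa}, with $K+1$ in place of $K$, the error is at most $\epsilon+pC_K\sqrt{\log\Lambda}/\Lambda$. This is at most $2\epsilon$ for some $\Lambda$ depending only on $K$ and $\epsilon$. The duration is $6\pi p\Lambda$. The claims on the field follow from Lemma \ref{fourier}(i) and Proposition \ref{rwa}.

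\medskip
\noindent{\bf Step 2: block diagonal families.} By Givens elimination, an element of $SU(j)$ is a product of at most $j(j-1)/2$ elements of $SU(2)$ acting on consecutive basis vectors. For $n\le2K+1$ we apply this to $G_n$, multiplied by a phase which makes its determinant $1$.

For $n\ge2K+2$, each block of $G_n$ is the product of an element of $SU(K+1)$ and a phase on $\phi_K$, or on $\phi_{n-K}$. This phase is produced by a diagonal element of $SU(2)$ on the adjacent link of depth $K$, whose other end is outside $\E_n^K$.

Thus every $G_n$ is, up to a phase, a product of boundedly many gates acting on one link each. We pad the products with identities and use the same factorization for equal matrices. Finally, we split each family of factors into four families, according to the frequency of the link modulo $4$. These are of the type treated in Step 1, and eventual periodicity is preserved.

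\medskip
\noindent{\bf Step 3: general families.} In Section \ref{ghz} we show that four hard pulses and free evolutions produce exactly, up to a phase and for all $n$, the gate
\begin{equation}\label{gamma}
\Gamma_n=\tfrac1{\sqrt2}(\one+i\varsigma_nF),\qquad \varsigma_n=(-1)^{\lfloor n/2\rfloor}.
\end{equation}
It preserves $\E_n^K$. Let $n\ge2K+2$. We use the cosine--sine decomposition \cite{GVL}, that is, the Cartan decomposition of type AIII which \cite{AD} applies to $SU(4)$. It writes $G_n$ as a product of three matrices. The outer two are block diagonal, and the middle one is
\[
\begin{pmatrix}\cos\Phi&\sin\Phi\\-\sin\Phi&\cos\Phi\end{pmatrix}
=\Gamma_n\begin{pmatrix}e^{i\varsigma_n\Phi}&0\\0&-e^{-i\varsigma_n\Phi}\end{pmatrix}\Gamma_n\begin{pmatrix}\one&0\\0&-\one\end{pmatrix},
\]
with $\Phi$ real and diagonal. Hence $G_n=D_n\Gamma_nD_n'\Gamma_nD_n''$, with $D_n,D_n',D_n''$ block diagonal. For $n\le2K+1$ we take $D_n=G_n\Gamma_n^{-2}$ and $D_n'=D_n''=\one$. If $(G_n)$ is eventually periodic, the three families can be chosen so too. Step 2 applies to them, and the two copies of $\Gamma_n$ use eight hard pulses. This proves both theorems. \qed

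\section{Analysis of smaller classes of controls}

The controls above use singular fields and hard pulses. We now see what is lost in three natural smaller classes.

\begin{theorem}[Obstructions]\label{T3}
\
\begin{enumerate}
\item[(a)] Every field $u\in L^2[0,T]$ satisfies
\begin{equation}\label{bessel}
\sum_{n\ge1}\frac{d(U_n(u)\phi_0,\phi_0)^2}n\le C(1+T)\int_0^T|u|^2dt .
\end{equation}
In particular $\liminf_n|\langle W_n|U_n(u)\phi_0\rangle|=0$.
\item[(b)] For every field $u\in L^1[0,T]$, the mean value of $M$ in the state $U_n(u)\phi_0$ is $o(n)$. In particular $\limsup_n|\langle GHZ_n|U_n(u)\phi_0\rangle|^2\le\frac12$.
\item[(c)] For every control whose field is zero there is an $n_0$ such that, for $n\ge n_0$, the state $U_n\phi_0$ is not a multiple of any $\phi_m$ with $0<m<n$.
\end{enumerate}
\end{theorem}

\subsection{Fields of finite energy}

We prove (a). First let $T=2\pi$, and put $d_n=d(U_n(u)\phi_0,\phi_0)\le\sqrt2$. The terms with $n<\|u\|_{L^2}^2$ contribute at most $2\|u\|_{L^2}^2$ to (\ref{bessel}). For the other terms $d_n\le C\delta_n(u)$. This follows from Lemma \ref{first} if $\delta_n(u)\le1$, and is trivial otherwise. It remains to show that
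\begin{equation}\label{sumw}
\sum_n\big(|w_n(2\pi)|^2+\|w_n\|_{L^6}^2\big)\le C\|u\|_{L^2}^2 .
\end{equation}
Write $u=\sum_ka_ke^{ikt}$. Then $w_n(2\pi)=2\pi a_{2n}$ and
\[
w_n(t)=a_{2n}t-\sum_{k\ne2n}\frac{a_k}{i(k-2n)}+\sum_{k\ne2n}\frac{a_ke^{i(k-2n)t}}{i(k-2n)} .
\]
The first term is handled by Parseval's identity. The second is handled by Hilbert's inequality, which says that convolution with $(1/j)_{j\ne0}$ is bounded on $\ell^2(\Z)$. For the third we use the Hausdorff--Young inequality $\|\sum b_je^{ijt}\|_{L^6}\le C\|b\|_{\ell^{6/5}}$ \cite{Zyg}, followed by H\"older's inequality. The square of its $L^6$ norm is at most
\[
C\Big(\sum_{k\ne2n}\frac{|a_k|^{6/5}}{|k-2n|^{6/5}}\Big)^{5/3}\le C\sum_{k\ne2n}\frac{|a_k|^2}{|k-2n|^{6/5}} .
\]
Summing over $n$ gives (\ref{sumw}).

For general $T$, extend $u$ by zero and cut it into $p=\lceil T/2\pi\rceil$ pieces $u_j$ of duration $2\pi$. The extension does not change $d_n$, because $\phi_0$ is an eigenvector of $H_{zz}$. By the triangle and Cauchy--Schwarz inequalities,
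\[
d_n^2\le p\sum_jd(U_n(u_j)\phi_0,\phi_0)^2 .
\]
This gives (\ref{bessel}). Since the harmonic series diverges, $\liminf d_n=0$, and $W_n$ is orthogonal to $\phi_0$. \qed

\subsection{Integrable fields}

We prove (b). Let $\psi(t)$ be the solution starting at $\phi_0$, and let $\langle\cdot\rangle$ denote mean values in $\psi(t)$. Write $u=v+y$ with $v\in C^1[0,T]$, and let $H_v$ be the Hamiltonian (\ref{ham}) with field $v$. From (\ref{basic}) we have $\|[S_\pm,H_{zz}]\|\le2n^2$ and $\|[S_+,S_-]\|\le n$. Therefore
\[
\Big|\frac d{dt}\langle H_v\rangle\Big|\le2n|\dot v|+|y|\,(4n^2+2n|v|).
\]
Also $\|H_v-H_{zz}\|\le2n|v|$. It follows that, for all $t\le T$,
\[
2\langle M(n-M)\rangle=\tbinom n2-\langle H_{zz}\rangle\le4n^2\|y\|_{L^1}+O(n),
\]
with an implied constant depending only on $u$ and $v$. Since $\|y\|_{L^1}$ can be made arbitrarily small, $\mu_n:=\sup_t\langle M(n-M)\rangle=o(n^2)$.

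Next, $S_+S_-=M(n-M+1)$ gives
\[
\Big|\frac d{dt}\langle M\rangle\Big|\le2|u|\,\|S_-\psi\|\le2|u|\sqrt{\mu_n+n}.
\]
Integration gives $\langle M\rangle=o(n)$. The last claim follows from $|\langle\phi_n|\psi\rangle|^2\le\langle M\rangle/n$. \qed

\subsection{Sequences of hard pulses}

We prove (c) by reduction to a finite field, a device familiar from Mal'cev's theorem on finitely generated linear groups. Up to a phase, which we drop, a free evolution of length $t$ is $q^{M(n-M)}$ with $q=e^{2it}$. Let $\mathcal A\subset\mathbb C$ be the ring generated by these finitely many numbers $q$, the entries of the matrices $R$ of the hard pulses, and their complex conjugates. The coefficient $f_n(m)$ of a string with $m$ ones in the final state lies in $\mathcal A$.

A field which is finitely generated as a ring is finite \cite[Theorem 4.19]{Eis}. A maximal ideal of $\mathcal A$ therefore gives a homomorphism $h$ onto a finite field $\mathbb F$, independent of $n$. Put $s=|\mathbb F|-1$. Each $q$ is a unit of $\mathcal A$, so $m\mapsto h(q)^{m(n-m)}$ has period $s$. By the Vandermonde determinant it is a linear combination of the functions $m\mapsto\zeta^m$ with $\zeta\in\mathbb F\setminus\{0\}$.

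After reduction, each free evolution is thus a linear combination of the matrices $\mathrm{diag}(1,\zeta)^{\otimes n}$. The final state is then a linear combination of vectors $(\alpha|0\rangle+\beta|1\rangle)^{\otimes n}$ with $\alpha,\beta\in\mathbb F$. For $0<m<n$, the coefficient $\alpha^{n-m}\beta^m$ depends only on $m$ modulo $s$. The same is therefore true of $h(f_n(m))$.

Suppose that $n\ge2s+1$ and that the final state is a multiple of $\phi_m$, with $0<m<n$. One of the numbers $m\pm s$ lies strictly between $0$ and $n$, and $f_n$ vanishes there. Hence $h(f_n(m))=0$. This contradicts the identity $\binom nmf_n(m)\overline{f_n(m)}=1$ in $\mathcal A$. \qed

\begin{remark}
Part (c) concerns exact preparation. Theorem \ref{T3} does not decide whether all the W states can be approximated by hard pulses alone, or by hard pulses together with a field of finite energy. We also do not determine which nonconvergent families can be realized for all $n$, apart from the eventually periodic ones covered by the proof of Theorem \ref{T1}.
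\end{remark}

\section{Algorithms for control}

\subsection{States of GHZ type}\label{ghz}

We construct the gate (\ref{gamma}). When the parity of $n$ is known, this is essentially the M{\o}lmer--S{\o}rensen gate \cite{MS,LW}, for which the two parities differ by an extra rotation. We let the interaction decide whether that rotation is applied. The symbol $\doteq$ means equality up to a phase.

By (\ref{basic}), a free evolution of length $\pi/2$ is $\doteq(-1)^{(n+1)M}$. This is $\sigma_z^{\otimes n}$ for even $n$ and $\one$ for odd $n$. Conjugating by hard pulses, we can replace $\sigma_z$ by $\sigma_x$ or by
\[
\sigma'=\begin{pmatrix}0&e^{i\pi/4}\\e^{-i\pi/4}&0\end{pmatrix}.
\]
Since $\sigma_x\sigma'\doteq\mathrm{diag}(1,i)$, two such evolutions give $i^M$ for even $n$ and $\one$ for odd $n$. Follow them by the hard pulse $i^{-M}$, and then by a free evolution of length $\pi/4$, which is $\doteq e^{-i\pi M^2/2}\,i^{nM}$. For either parity the product is
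\[
\doteq e^{-i\pi M^2/2}(-1)^{\lfloor n/2\rfloor M}\doteq\tfrac1{\sqrt2}\big(\one+i\varsigma_n\sigma_z^{\otimes n}\big).
\]
A final conjugation changes $\sigma_z$ into $\sigma_x$ and gives $\Gamma_n$. There are three free evolutions, so four hard pulses remain after adjacent ones are merged. Note that $\Gamma_n\phi_0=(\phi_0+i\varsigma_n\phi_n)/\sqrt2$.

\subsection{W states}

We use four separated sequences $c^1,\dots,c^4$. All the entries which are not specified are zero. For $k\ge0$ with $k\equiv0,1\pmod4$, put $c^1_k=\pi/2$. For $k\ge2$ with $k\equiv2,3\pmod4$, put
\[
c^2_k=c^4_k=a_k,\qquad c^3_k=a_ke^{i\beta_k},
\]
where
\[
a_k=\pi\sqrt{\frac{k+1}{2(k+2)}},\qquad \beta_k=\arccos\Big(\frac1{2\sin^2a_k}-1\Big).
\]
The $a_k$ increase and lie in $[\pi/2,3\pi/4]$, so the $\beta_k$ are well defined and monotone. The four sequences are therefore regular, with $q=4$. We follow $\phi_0$ through the gates $e^{-iY_n(c^1)},\dots,e^{-iY_n(c^4)}$, using (\ref{rot}). The link $(\phi_0,\phi_1)$ has frequency $n-1$, and $\lambda_0=1$.

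\begin{itemize}
\item Let $n-1\equiv0,1\pmod4$. The first gate sends $\phi_0$ to $-i\phi_1$. For $n\le2$ the other gates do nothing. Otherwise $n\ge5$, and they act on the link $(\phi_1,\phi_2)$, which has depth $1$ and frequency $k=n-3$. Since $\lambda_1(\frac1{k+1})a_k=\pi$, each of them is $-\one$ on this link.

\item Let $k=n-1\equiv2,3\pmod4$. The first gate fixes $\phi_0$, and the others act on $(\phi_0,\phi_1)$. The amplitude left on $\phi_0$ is
\[
\langle0|r(a_k)\,r(a_ke^{i\beta_k})\,r(a_k)|0\rangle=\cos a_k\,\big(\cos2a_k-2\sin^2a_k\cos\beta_k\big)=0 .
\]
\end{itemize}

In both cases the result is $W_n$ up to a phase, and the intermediate states lie in $\E_n^1$. Let $v_\Lambda$ be the succession of the fields $v_{c^1,\Lambda},\dots,v_{c^4,\Lambda}$.

To state how good this field is, let $E(N,T,\epsilon)$ be the infimum of the energies of the fields $u$ on $[0,T]$ with $d(U_n(u)\phi_0,W_n)\le\epsilon$ for all $n\le N$. No hard pulses are allowed here.

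\begin{theorem}[W states]\label{T4}
For $\Lambda\ge2$, the field $v_\Lambda$ has duration $24\pi\Lambda$ and square root singularities, and
\[
\sup_{n\ge1}d\big(U_n(v_\Lambda)\phi_0,W_n\big)\le C\frac{\sqrt{\log\Lambda}}\Lambda .
\]
Moreover, there are absolute constants $C',C''>0$ such that, for every $0<\epsilon\le\frac12$, there is a time $T_0(\epsilon)$ with
\[
C'\,\frac{\log N}T\le E(N,T,\epsilon)\le C''\,\frac{\log N}T\qquad\text{for all }N\ge2,\ T\ge T_0(\epsilon).
\]
\end{theorem}

\begin{proof}
The first claim follows from the calculation above, Lemma \ref{fourier}(i) and Proposition \ref{rwa} with $K=1$.

For the upper bound take $\Lambda=\lfloor T/24\pi\rfloor$ and truncate the four sequences to $k<N$. The gates $e^{-iY_n(c^j)}$ with $n\le N$ are unchanged. By Proposition \ref{rwa}, the error for these sizes is at most $\epsilon$ once $T$ exceeds some $T_0(\epsilon)\ge48\pi$, and the energy is at most $C(\log N)/\Lambda$. We extend the field by zero up to time $T$. This does not change the error, because $W_n$ is an eigenvector of $H_{zz}$.

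For the lower bound, an admissible field satisfies $d(U_n(u)\phi_0,\phi_0)\ge\sqrt2-\frac12$ for all $n\le N$. Insert this in (\ref{bessel}), and use $\sum_{n\le N}1/n\ge\log N$ and $1+T\le2T$.
\end{proof}

\section*{Appendix A: Proof of Lemma \ref{first}}

We pass to a frame which follows the collective rotation caused by the field, as in the coherent state method of Hepp \cite{Hepp}. Write $w=w_n$ and $\nu=\|u\|_{L^2}/\sqrt n$, and put
\[
Q=2M^2,\qquad A=wS_++\bar wS_-,\qquad \xi=\sqrt n\,|w|,\qquad M_s=e^{isA}Me^{-isA}.
\]
Let $U(t)$ be the evolution up to time $t$. Since $H_{zz}-Q=\binom n2-2nM$, the matrix $\tilde U=e^{it(H_{zz}-Q)}U$ evolves with the Hamiltonian $Q+\dot A$. Hence $e^{iA}\tilde U$ evolves with the Hamiltonian
\[
e^{iA}(Q+\dot A)e^{-iA}-\int_0^1e^{isA}\dot Ae^{-isA}ds=2M_1^2+\int_0^1s\,e^{isA}\,i[A,\dot A]\,e^{-isA}ds ,
\]
where we integrated by parts in $s$. By (\ref{basic}),
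\[
i[A,\dot A]=\gamma\,(2M-n),\qquad \gamma=i(w\dot{\bar w}-\bar w\dot w)\in\mathbb R,\qquad |\gamma|\le2\xi|u|/\sqrt n .
\]
The term $-n\gamma$ may be large, but it is a scalar. Put $\theta(t)=\frac n2\int_0^t\gamma$ and $\theta_n(u)=\theta(2\pi)$, which is homogeneous of degree two in $u$. Then $Z=e^{-i\theta}e^{itQ}e^{iA}\tilde U$ evolves with the Hamiltonian $e^{itQ}(B+B')e^{-itQ}$, where
\[
B=i[A,Q],\qquad B'=2M_1^2-Q-B+2\gamma\int_0^1sM_s\,ds .
\]
Since $Q$ and $H_{zz}$ have integer eigenvalues,
\begin{equation}\label{UZ}
U_n(u)=e^{i\theta_n(u)}e^{-iA(2\pi)}Z(2\pi).
\end{equation}

We now estimate $B$ and $B'$. A calculation on each spin gives, for $w\ne0$,
\[
M_s=M+\frac{\sin(2s|w|)}{2|w|}\,i[A,M]+\sin^2(s|w|)\,(n-2M).
\]
Thus $A$, $B$ and $M_s$ map the range of $P_j$ into that of $P_{j+1}$. From $\|S_\pm P_j\|\le\sqrt{(j+1)n}$ we see that $AP_j$, $[A,M]P_j$ and $BP_j$ have norm at most $C_j\xi$. Also $\big|\frac{\sin2|w|}{2|w|}-1\big|\le|w|\le\xi$. With $\Delta=M_1-M-i[A,M]$, we obtain
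\[
\|(M_s-M)P_j\|\le C_j(\xi+\xi^2),\qquad \|\Delta P_j\|\le C_j\xi^2 .
\]
Since $2M_1^2-Q-B=2\big(M\Delta+\Delta M+(M_1-M)^2\big)$, it follows that
\[
\|B'P_j\|\le C_j\Big(\xi^2+\xi^4+\frac{|u|}{\sqrt n}(\xi+\xi^3)\Big).
\]
We have $\|\xi\|_{L^6}\le\delta\le1$, so H\"older's inequality gives
\begin{equation}\label{Bb}
\int_0^{2\pi}\|BP_j\|\,dt\le C_j\delta,\qquad \int_0^{2\pi}\|B'P_j\|\,dt\le C_j\delta(\delta+\nu).
\end{equation}

Let $Z_t=Z(2\pi)Z(t)^\dagger$, which is unitary. It satisfies
\[
Z_t=\one-i\int_t^{2\pi}Z_\tau\,e^{i\tau Q}(B+B')e^{-i\tau Q}d\tau .
\]
Since $Q$ commutes with $P_j$, (\ref{Bb}) first gives $\|(Z_t-\one)P_{K+1}\|\le C_K(\delta+\nu)$. Inserting this bound in the same equation at $t=0$, we get
\begin{equation}\label{Zexp}
\|(Z(2\pi)-\one+i\Omega)P_K\|\le C_K\delta(\delta+\nu),\qquad \Omega=\int_0^{2\pi}e^{itQ}Be^{-itQ}dt .
\end{equation}

Finally, $\frac d{dt}(e^{itQ}Ae^{-itQ})=e^{itQ}(\dot A-B)e^{-itQ}$, and integration gives
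\[
X_n(u)=A(2\pi)+\Omega .
\]
On the range of $P_j$ both terms have norm at most $C_j\delta$, and they map this range into that of $P_{j+1}$. This proves the first claim. By the spectral theorem, $\|(e^{-iA}-\one+iA)\psi\|\le\frac12\|A^2\psi\|$. Hence $e^{-iA(2\pi)}$ equals $\one-iA(2\pi)$ on the range of $P_{K+1}$, up to an error $C_K\delta^2$. Together with (\ref{UZ}) and (\ref{Zexp}), this proves the second claim. \qed

\section*{Appendix B: Proof of Lemma \ref{fourier}}

(i) Let $a\ge1$ and $0<|x|\le\pi$. The partial sums of $\sum_{j\ge0}(a+qj)^{-1/2}e^{ijx}$ are bounded by $C|x|^{-1/2}$. To see this, estimate the terms with $j\le1/|x|$ by their absolute values and sum the others by parts. The summation by parts also gives uniform convergence away from $x=0$. By a second summation by parts, both properties persist, with a different constant, when the terms are multiplied by a sequence of bounded variation.

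Split the series (\ref{comb}) according to the sign of $k$ and its class modulo $q$, and take $x=\pm2qt$ modulo $2\pi$. The partial sums converge locally uniformly outside $\frac\pi q\Z$ and are bounded by a multiple of $\mathrm{dist}(t,\frac\pi q\Z)^{-1/2}$. Convergence in $L^1$ follows by dominated convergence.

\medskip
(ii) Let $I_j(t)=\int_0^t\rho(s)e^{2ijs}ds$. Then $|I_0|\le1$. For $j\ne0$ we have $I_j(2\pi)=0$, and two integrations by parts, with $\rho(0)=0$, give
\begin{equation}\label{Ij}
I_j(t)=\rho(t)\frac{e^{2ijt}}{2ij}+O(j^{-2})
\end{equation}
uniformly in $t$. For the field $u_c$,
\[
\sqrt n\,w_n(t)=\sum_kc_k\sqrt{\frac n{|k|+1}}\;I_{k-n}(t).
\]
The term $k=n$ is bounded by $\pi$, and it is the only one left at $t=2\pi$. For $k\ne n$ put
\[
b_k=\frac1{|k-n|}\sqrt{\frac n{|k|+1}} .
\]
If $|k|\ge n/2$, then $b_k\le\sqrt2/|k-n|$. If $|k|<n/2$, then $b_k\le2/\sqrt{n(|k|+1)}$, and these terms have sum at most $C$. Hence $\|b\|_{\ell^{6/5}}\le C$.

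By the Hausdorff--Young inequality, the main terms in (\ref{Ij}) contribute at most $C$ to $\sqrt n\,\|w_n\|_{L^6}$. The remainders contribute at most $C\sum_{k\ne n}b_k/|k-n|\le C$, by H\"older's inequality.

\medskip
(iii) For $j\ge J$, let $H,U$ and $H',U'$ be the Hamiltonians and evolutions of the fields $\eta u_{c^{[j]}}$ and $\eta u_{c^{[j+1]}}$. Put $D(t)=\int_0^t(H'-H)$. Since $|I_k|\le C/|k|$,
\[
\|D(t)\|\le C\eta n\sum_{|k|\ge2^j}|k|^{-3/2}\le C\eta n\,2^{-j/2}.
\]
By Parseval's identity, $\int_0^{2\pi}(\|H\|+\|H'\|)dt\le C(n^2+n\sqrt j)$. Integrating the identity $\frac d{dt}(U'^\dagger U)=iU'^\dagger\dot DU$ by parts, we get
\[
\|U'(2\pi)-U(2\pi)\|\le\sup_t\|D(t)\|\Big(1+\int_0^{2\pi}(\|H\|+\|H'\|)\,dt\Big)\le C\eta\,n^3\,2^{-j/3}.
\]
Summing over $j\ge J$ gives the claim. \qed

\begin{thebibliography}{99}

\bibitem{AD} F. Albertini and D. D'Alessandro, Controllability of symmetric spin networks, {\it J. Math. Phys.} {\bf 59}, 052102 (2018).

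\bibitem{BCR} K. Beauchard, J.-M. Coron and P. Rouchon, Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations, {\it Commun. Math. Phys.} {\bf 296}, 525 (2010).

\bibitem{Bet} I. I. Beterov et al., Deterministic single-atom excitation via adiabatic passage and Rydberg blockade, {\it Phys. Rev. A} {\bf 84}, 023413 (2011).

\bibitem{Bond} L. J. Bond, M. J. Davis, J. Min\'a\v r, R. Gerritsma, G. K. Brennen and A. Safavi-Naini, Global variational quantum circuits for arbitrary symmetric state preparation, arXiv:2312.05060.

\bibitem{Chen} J. Chen, H. Zhou, C. Duan and X. Peng, Preparing Greenberger--Horne--Zeilinger and W states on a long-range Ising spin model by global controls, {\it Phys. Rev. A} {\bf 95}, 032340 (2017).

\bibitem{Eis} D. Eisenbud, {\it Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

\bibitem{GVL} G. H. Golub and C. F. Van Loan, {\it Matrix Computations}, 4th ed., Johns Hopkins University Press, 2013.

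\bibitem{Gutman} N. Gutman, A. Gorlach, O. Tziperman, R. Ruimy and I. Kaminer, Universal control of symmetric states using spin squeezing, {\it Phys. Rev. Lett.} {\bf 132}, 153601 (2024).

\bibitem{Hepp} K. Hepp, The classical limit for quantum mechanical correlation functions, {\it Commun. Math. Phys.} {\bf 35}, 265 (1974).

\bibitem{JS} V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, {\it J. Differential Equations} {\bf 12}, 313 (1972).

\bibitem{KLC} S. Kazi, M. Larocca and M. Cerezo, On the universality of $S_n$-equivariant $k$-body gates, arXiv:2303.00728.

\bibitem{LW} D. Leibfried and D. J. Wineland, Efficient eigenvalue determination for arbitrary Pauli products based on generalized spin-spin interactions, arXiv:1707.03889.

\bibitem{LK} J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles, {\it Phys. Rev. A} {\bf 73}, 030302 (2006); see also arXiv:quant-ph/0510012.

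\bibitem{LBS} R. Liang, U. Boscain and M. Sigalotti, Ensemble control of $n$-level quantum systems with a scalar control, arXiv:2501.12357.

\bibitem{LTC} M. Lutz, R. Trivedi and J. I. Cirac, Classical and quantum simulation of all-to-all quantum dynamics in logarithmic space, arXiv:2609.40162.

\bibitem{MS} K. M{\o}lmer and A. S{\o}rensen, Multiparticle entanglement of hot trapped ions, {\it Phys. Rev. Lett.} {\bf 82}, 1835 (1999).

\bibitem{UFVB} R. G. Unanyan, M. Fleischhauer, N. V. Vitanov and K. Bergmann, Entanglement generation by adiabatic navigation in the space of symmetric multi-particle states, arXiv:quant-ph/0205118.

\bibitem{Zyg} A. Zygmund, {\it Trigonometric Series}, 3rd ed., Cambridge University Press, 2002.

\end{thebibliography}

\end{document}
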